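\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eq}{\triangleq}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbf{1}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{An Asymptotically Sharp Covering Inequality and Error Exponents in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number $N$ of non-adaptive disjunctive tests can tell at most $s$ defectives from at least $s+1$ with error probability exponentially small in $N$, however large the population is. The bounds of D'yachkov, Polyanskii, Shchukin and Vorobyev place the optimal exponent between order $1/s^2$ and $1/s$. We prove that it equals $(\ln 2+o(1))/s$ as $s\to\infty$, and that it equals $(\ln2+o(1))c/s$ for any gap $c=o(s)$. The converse follows from an inequality for an arbitrary distribution on the subsets of an $N$-set: a sample is covered by the union of $s$ further independent samples with probability at least $2^{-(\ln 2+o(1))N/s}$, where $o(1)$ depends on $s$ only. The constant $\ln 2$ is best possible. The usual correlation argument gives it only for $N=o(s^2)$, which says nothing about exponents. We also show that the optimal error exponent for finding $s$ defectives non-adaptively is $(\ln2+o(1))/s$ at rate $\nu/s$, for every fixed $\nu\in(\ln 2,1)$.
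\end{abstract}

\section{Introduction}
In group testing, which goes back to Dorfman~\cite{dor}, a population of $t$ elements contains an unknown set of defectives, and a test reports whether a chosen group meets this set. A non-adaptive design fixes all $N$ groups in advance, so it can be viewed as a code of length $N$ and size $t$. Information theory asks two questions about such codes: at what rates can the error probability vanish, and how fast can it vanish? For the search for $s$ defectives, the answer to the first question is classical: the capacity is $1/s$~\cite{fre,mal}. This paper is about the second question, both for the search and for testing a hypothesis on the number of defectives.

\subsection{Related work}
Our starting point is the paper~\cite{dpsv} of D'yachkov, Polyanskii, Shchukin and Vorobyev. They test $H_0$: there are at most $s$ defectives, against $H_1$: there are at least $s+c$. They show that the number of tests need not depend on $t$. For $c=o(s)$ and error probability $\e$, their lower and upper bounds have orders $(s/c)\ln(1/\e)$ and $(s/c)^2\ln(1/\e)$, and they ask for optimal results. For constant error probability, the same problem was solved up to logarithmic factors in~\cite{abrw}. Exact counting by adaptive tests with small error was studied in~\cite{cheng,bsh}. In this setting, the converse bounds of~\cite{dpsv,bsh} use only that a test has two outcomes and that the test is a disjunction. They do not exploit non-adaptivity.

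Sharp converses specific to non-adaptive tests are known when the number of defectives grows with the population. M\'ezard and Toninelli~\cite{mt} used the FKG inequality to bound the probability that an element lies in positive tests only. This argument also underlies~\cite{ald,cghl}; see~\cite{ajs} for a survey. It requires independent defectives, and we explain in Section~\ref{secRelated} why it gives nothing when $s$ is fixed and $N\to\infty$. Random coding bounds for that regime are given in~\cite{almost}.

\subsection{Our contribution}
The main result is a lower bound on the probability that a random column of a code is covered by $s$ other random columns. It holds for every code of every length, and its exponent is sharp as $s\to\infty$. The proof does not use correlation inequalities.

Combining this bound with random codes, we find the leading term, as $s\to\infty$, of two error exponents. The first is the exponent of the problem of~\cite{dpsv} for $c=o(s)$. The second is the exponent of the search for $s$ defectives, with an arbitrary decoder, at rates $\nu/s$ with fixed $\ln2<\nu<1$. The constructions use standard tools; the novelty lies in the converse.

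\subsection{Application}
A Bloom filter~\cite{bloom} gives each key a random pattern of bits in an array of length $N$ and stores the union of the patterns of $s$ keys. Its false positive probability is exactly the covering probability above. General filters can approach the bound $2^{-N/s}$~\cite{carter}. Our inequality shows that, for independent identically distributed patterns, no choice of distribution improves the classical exponent $(\ln2)N/s$ by more than a factor $1+o(1)$ as $s\to\infty$, whatever the length of the array. We also give consequences for two-stage testing and for random constructions of disjunctive codes.

\subsection{Outline}
Section~\ref{secSetup} defines the problems, and Section~\ref{secRelated} presents the earlier bounds. The results are stated in Section~\ref{secMain} and proved in Section~\ref{secProofs}. Section~\ref{secFinal} lists what remains open.

\section{Problem setup}\label{secSetup}
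\subsection{Notation}
We write $[N]\eq\{1,\dots,N\}$ and $x_+\eq\max\{x,0\}$. Entropy $H$, mutual information $I$, divergence $D$ and the binary entropy function $h$ are in nats. Error exponents and rates are in bits. Put
$$
b\eq(\ln2)^2,\qquad \varphi(x)\eq-\ln(1-e^{-x})\quad(x>0).
$$
The function $\varphi$ is decreasing and convex, with $\varphi(\varphi(x))=x$ and $\varphi'(x)=1-e^{\varphi(x)}$. The familiar inequality $\ln u\,\ln(1-u)\le b$ for $0<u<1$ reads
\begin{equation}\label{eqB}
\varphi(x)\le b/x .
\end{equation}
We often use the Gibbs variational inequality
\begin{equation}\label{eqGibbs}
\E_Qf\le D(Q\|P)+\ln\E_Pe^f .
\end{equation}

\subsection{Non-adaptive tests and the covering probability}
We identify each column of an $(N\times t)$ testing matrix with the set of tests containing the corresponding element. The \emph{response} $Y(\S)\subseteq[N]$ to a defective set $\S\subseteq[t]$ is the union of the columns indexed by $\S$.

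\begin{definition}
Let $X_0,X_1,\dots,X_s$ be independent random subsets of $[N]$ with a common distribution $\mu$. The \emph{covering probability} is
$$
q_s(\mu)\eq\Pr\{X_0\subseteq X_1\cup\dots\cup X_s\}.
$$
\end{definition}

\subsection{Hypothesis testing model}
Let $s,c\ge1$ and $t\ge s+c$. As in~\cite{dpsv}, the set $\S$ is uniform given its size, and a decision rule sees $Y(\S)$ and chooses between $H_0:|\S|\le s$ and $H_1:|\S|\ge s+c$. The \emph{universal error probability} is the largest probability of a wrong decision over all sizes allowed by the two hypotheses. Let $\e(s,c,N,t)$ be its minimum over matrices and rules. Put
$$
\e(s,c,N)\eq\sup_t\e(s,c,N,t),\qquad
E_{\rm test}(s,c)\eq\limsup_{N\to\infty}\frac{-\log_2\e(s,c,N)}{N}.
$$

\subsection{Search model}
Here $\S$ is a uniform $s$-subset of $[t]$, and the decoder must output $\S$. Let $\e_{\rm find}(s,N,t)$ be the least error probability over matrices and decoders. The exponent at rate $\nu/s$ is
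$$
E_{\rm find}(s,\nu)\eq\limsup_{N\to\infty}\frac{-\log_2\e_{\rm find}(s,N,\lceil2^{\nu N/s}\rceil)}{N}.
$$
All our results remain true with $\liminf$ in both definitions.

\section{Related Results}\label{secRelated}
\subsection{Weight decision rule}
The rule of~\cite{dpsv} compares $|Y(\S)|$ with a threshold. For $s\to\infty$ and $c=o(s)$, the results of that paper give
$$
(1+o(1))\frac{\log_2e}{2e^2}\cdot\frac{c^2}{s^2}\le E_{\rm test}(s,c)\le\frac cs .
$$
For $c=1$, the factor $2e^2$ is improved there to $4$.

\subsection{Counting bound}
The upper bound $c/s$ comes from counting the $2^N$ responses, which gives $q_s(\mu)\ge2^{-N/s}$. We shall need the entropy form of this standard argument.

\begin{proposition}\label{propCount}
Let $U\subseteq[N]$ and $Y=(X_1\cup\dots\cup X_k)\cap U$. Then
$$
\E\big[-\ln\Pr\{X_0\cap U\subseteq Y\mid X_0\}\big]\le H(Y)/k .
$$
\end{proposition}
\begin{proof}
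Given $X_1=x$, the set $Y$ surely contains $x\cap U$. So the divergence of its conditional law from its law is at least $-\ln\Pr\{x\cap U\subseteq Y\}$. The left-hand side is therefore at most $I(X_1;Y)$. By independence, $\sum_jI(X_j;Y)\le H(Y)$.
\end{proof}

\subsection{Correlation bound}
Replace the $s$ covering sets by a Poisson number of them with mean $\lambda$, and let $p_i\eq\Pr\{i\in X_0\}$. The argument of~\cite{mt} applies the FKG inequality, Jensen's inequality and~\eqref{eqB}, and bounds the covering probability below by
$$
\E\prod_{i\in X_0}(1-e^{-\lambda p_i})\ge\exp\Big(-\sum_ip_i\varphi(\lambda p_i)\Big)\ge e^{-bN/\lambda}.
$$
To return to exactly $s$ sets, one takes $\lambda$ slightly below $s$ and subtracts the probability that the Poisson variable exceeds $s$. That probability is $e^{-O(s)}$ and does not depend on $N$. The conclusion is thus sharp for $N=o(s^2)$, but void when $N\to\infty$ with $s$ fixed.

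\section{Main Results}\label{secMain}
We begin with the covering inequality and then turn to its consequences. The proofs are in Section~\ref{secProofs}.

\subsection{Covering inequality}
\begin{theorem}\label{thCover}
There is a sequence $\eta_s\to0$ such that, for all $s,N\ge1$ and every distribution $\mu$ on the subsets of $[N]$,
$$
\E\big[-\ln\Pr\{X_0\subseteq X_1\cup\dots\cup X_s\mid X_0\}\big]\le(b+\eta_s)\frac Ns .
$$
In particular, $q_s(\mu)\ge e^{-(b+\eta_s)N/s}$. The constant $b=(\ln2)^2$ cannot be decreased in either inequality.
\end{theorem}

We prove the theorem for each value of $X_0$ separately. The following statement does this, with $W$ playing the role of $X_0$.

\begin{proposition}\label{propLocal}
For every $\delta\in(0,1/4]$ there is $M_0$ with the following property. Let $M\ge M_0$ be an integer, $r\eq M^6$ and $\alpha\eq b/r^2$. Let $G_1,G_2,\dots$ be independent copies of a random subset $G$ of a finite set $W$, with $\Pr\{G=W\}>0$. Put
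$$
\gamma(T)\eq\Pr\{T\subseteq G\},\qquad Z\eq\sum_{T\subseteq W}\frac{\alpha^{|T|}}{\gamma(T)} .
$$
Then, for $j=\lfloor(1+2\delta)r\rfloor$,
$$
-\ln\Pr\{G_1\cup\dots\cup G_j=W\}\le(1+2\delta)\,r\ln Z+3\delta|W| .
$$
\end{proposition}

The sum $Z$ is useful because its denominators cancel when it is averaged over $X_0$. This gives $\E Z\le(1+\alpha)^N$ for every $\mu$.

\subsection{Error exponent for hypothesis testing}
\begin{theorem}\label{thTest}
$(a)$ For all $s,c,N\ge1$ and $t\ge s+c$,
$$
\e(s,c,N,t)\ge\frac12\Big(e^{-(b+\eta_s)N/s}-\frac{s+c}{t}\Big)_+^c .
$$
$(b)$ If $c/s\to0$ and $N/(s\ln s)\to\infty$, then
$$
\e(s,c,N)=\exp\big(-(b+o(1))\,cN/s\big).
$$
\end{theorem}

Part $(b)$ puts no upper limit on $N$, so it immediately yields the exponent.

\begin{corollary}\label{corTest}
Let $s\to\infty$ and $c=o(s)$. Then
$$
E_{\rm test}(s,c)=(\ln2+o(1))\frac cs .
$$
If also $\ln(1/\e)/(c\ln s)\to\infty$, then the least number of non-adaptive tests that attains universal error probability $\e$ for all population sizes is
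$$
(1+o(1))\frac{s}{c\ln2}\log_2\frac1\e .
$$
\end{corollary}

\begin{remark}
Adaptive tests attain the exponent $c/s$, by the hashing method of~\cite{cheng,bsh}. Split the population at random into $2^k$ classes. Find up to $s$ positive classes by binary search, and then test the union of the remaining classes. This takes at most $s(k+1)+1$ tests and errs with probability at most $((s+c)^22^{-k})^c$. Thus, for large $s$ and $c=o(s)$, adaptivity strictly improves the exponent.
\end{remark}

\subsection{Error exponent for the search}
\begin{theorem}\label{thFind}
Fix $\nu\in(\ln2,1)$. Then $E_{\rm find}(s,\nu)=(\ln2+o(1))/s$ as $s\to\infty$.
\end{theorem}

So, to first order, the exponent does not depend on the rate in this interval, which ends at the capacity.

\subsection{Two-stage testing and disjunctive codes}
A \emph{trivial two-stage scheme}~\cite{bl} runs $N$ non-adaptive tests and then tests individually each element whose column is contained in the response. Let $\overline N(s,t)$ be the least expected total number of tests of such a scheme when $\S$ is a uniform $s$-subset of $[t]$.

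\begin{corollary}\label{corTwo}
The upper and lower limits of $\overline N(s,t)/\log_2t$ as $t\to\infty$ both equal $(1+o(1))s/\ln2$ as $s\to\infty$.
\end{corollary}

\begin{remark}
The basic random construction of disjunctive $s$-codes draws $t$ independent columns from $\mu$, requires $t^{s+1}q_s(\mu)=O(t)$, and deletes one column from each covering configuration. By Theorem~\ref{thCover}, for no choice of $\mu$ does this argument give a rate above $(\ln2+o(1))/s^2$, the value obtained in~\cite{drr}. This limits the method and is not an upper bound on the rate of such codes.
\end{remark}

\section{Proofs of Main Results}\label{secProofs}
\subsection{Proof of Proposition~\ref{propLocal}}
Suppose first that $G$ contained each $i$ independently with probability $\lambda_i/r$. Then covering $W$ by $r$ copies would have probability about $\exp(-\sum_i\varphi(\lambda_i))$, while $r\ln Z$ would be about $\sum_ib/\lambda_i$. The claim would follow from~\eqref{eqB}.

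For general $G$, we extract from the sum $Z$ a small family of load vectors $\lambda$. We show that $G$ can be tilted at least as cheaply as the worst of the corresponding product models. We then add copies of $G$ in batches, choosing the tilt by the minimax theorem so as to make progress against all load vectors at once.

Three ingredients have well-known relatives. Conditioning $G$ on a planted subset resembles the proof of the spread lemma in~\cite{mnsz}. Conditioning on a sparse random set of coordinates is the pinning idea of~\cite{mon,rt}. The use of the minimax theorem follows Blackwell's approachability argument~\cite{bla}.

\smallskip\noindent\emph{Conventions.}
We may assume that $W=[w]$ with $w\ge1$. Let $P$ be the law of $G$. Define the constants
$$
\Theta\eq\ln\frac{2}{b\delta^2},\quad z\eq\varphi(\Theta),\quad A\eq e^\Theta-1,\quad
\lambda_-\eq\sqrt{\frac b{2A}},\quad\lambda_+\eq\frac1\delta,
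$$
and the parameters
$$
n\eq M^3,\qquad\kappa\eq M^{-4},\qquad m\eq w/r,\qquad\Delta\eq m+\ln Z .
$$
Note that $r=n^2$ and $Z\ge1$. In this subsection $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$, and the implied bounds depend on $\delta$ only. For $R\subseteq W$ put
$$
F_j(R)\eq-\ln\Pr\{R\subseteq G_1\cup\dots\cup G_j\}.
$$
This quantity does not increase with $j$, and
\begin{equation}\label{eqRec}
F_{j+l}(R)=-\ln\E\exp\big(-F_j(R\setminus(G_1\cup\dots\cup G_l))\big).
\end{equation}

We start with a crude bound, which will be the base of an induction.

\begin{lemma}\label{lemCrude}
Let $j_0\eq\lceil\delta r\rceil$. Then $F_{j_0}(R)\le j_0\ln Z+\Theta|R|$ for all $R\subseteq W$.
\end{lemma}
\begin{proof}
For $0\le u\le1/2$, the Cauchy--Schwarz inequality gives
$$
\E\,u^{|R\setminus G|}=\sum_{T\subseteq R}u^{|R|-|T|}(1-u)^{|T|}\gamma(T)
\ge\frac{\big(\sqrt u+\sqrt{\alpha(1-u)}\big)^{2|R|}}{Z}
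\ge\frac{\big(\sqrt u+\sqrt{\alpha/2}\big)^{2|R|}}{Z},
$$
where $0^0=1$. Since $\alpha r^2/2<1/2$, induction with~\eqref{eqRec} shows that $e^{-F_j(R)}\ge Z^{-j}(\alpha j^2/2)^{|R|}$ for $0\le j\le r$. Finally, $\alpha j_0^2/2\ge e^{-\Theta}$.
\end{proof}

For an integer $k\ge0$ and $\lambda>0$, put
$$
f_k(\lambda)\eq\varphi(z+k\lambda/n)\in(0,\Theta].
$$
We think of $f_k(\lambda)$ as the price of an uncovered element of load $\lambda$ when $k$ batches remain.

\begin{lemma}\label{lemScalar}
Let $\lambda$ be a positive random variable with finitely many values, let $\lambda'>0$, and put $\theta\eq\E f_k(\lambda)$. Then
$$
\theta-(e^\theta-1)\frac{\lambda'}n\le\frac{k}{k+1}\E f_{k+1}(\lambda)+\frac1{k+1}f_{k+1}(\lambda').
$$
\end{lemma}
\begin{proof}
The function
\begin{equation}\label{eqChi}
\chi(\theta)\eq\theta+(e^\theta-1)\varphi(\theta)=\theta+1-\sum_{l\ge1}\frac{e^{-l\theta}}{l(l+1)}
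\end{equation}
is concave, and hence so is $\chi_z(\theta)\eq\chi(\theta)-z(e^\theta-1)$. The tangent to $\varphi$ at the point $\varphi(\theta)$ gives $\varphi(z+x)+(e^\theta-1)x\ge\chi_z(\theta)$ for $x\ge0$, with equality if $\theta=\varphi(z+x)$. Therefore
$$
f_{k+1}(\lambda')+(e^\theta-1)\frac{(k+1)\lambda'}n\ge\chi_z(\theta)\ge\E\chi_z(f_k(\lambda))
=\theta+\E\Big[(e^{f_k(\lambda)}-1)\frac{k\lambda}n\Big].
$$
Convexity of $\varphi$ also gives $f_{k+1}(\lambda)\ge f_k(\lambda)-(e^{f_k(\lambda)}-1)\lambda/n$. Multiply the last inequality by $k$, take its expectation, and add it to the display.
\end{proof}

\noindent\emph{Load vectors.}
Consider the probability distribution $\pi(T)\eq\alpha^{|T|}/(Z\gamma(T))$ on the subsets of $W$. Let $\pi_i(T)\in(0,1)$ be the conditional probability, under $\pi$, that a set contains $i$, given that its intersection with $[i-1]$ is $T\cap[i-1]$. Let $\lambda_i(T)$ be the point of $[\lambda_-,\lambda_+]$ nearest to $b/(r\pi_i(T))$. Define
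$$
\cL\eq\{\lambda(T):|T|\le m\ln r\},\qquad
\rho(\lambda)\eq r\ln Z-\sum_{i\in W}\frac b{\lambda_i}.
$$
A $w$-set has at most $(ew/x)^x$ subsets of size at most $x$, for real $0<x\le w$. Hence
\begin{equation}\label{eqSize}
\ln|\cL|=O(m\ln^2r).
\end{equation}

\noindent\emph{Calm sets and strategies.}
Call $R\subseteq W$ \emph{calm} if $\ln\E_Pe^{\delta|G\cap R|}\le m\ln r$. Subsets of calm sets are calm.

A \emph{strategy} for $R$ is a distribution $Q\ll P$ together with a partition of $R$ into $M$ numbered classes. For $i\in R$, let $J_i$ be the set of elements of the class of $i$ that are smaller than $i$. For $G\sim Q$ put
$$
K_i\eq Q\{i\in G\mid G\cap J_i\},\qquad
\widetilde K_i\eq K_i\I\{K_i\le\kappa\},\qquad
\widetilde G_i\eq\I\{i\in G\}\I\{K_i\le\kappa\}.
$$
The \emph{yield} of the strategy is the vector $y_i\eq\E\widetilde G_i=\E\widetilde K_i\le\kappa$. Thus we take credit for covering an element only when this was hard to predict.

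\begin{lemma}\label{lemOne}
Let $R$ be calm, $\theta\in(0,\Theta]^R$ and $a_i\eq e^{\theta_i}-1$. There is a strategy for $R$ with
\begin{equation}\label{eqYield}
\sum_{i\in R}y_i\le C\Delta\ln r,
\end{equation}
where $C$ depends on $\delta$ only, such that
$$
\sum_{i\in R}\theta_iy_i-D(Q\|P)\ge\frac1r\min_{\lambda\in\cL}\Big[\sum_{i\in R}a_i\lambda_i-\rho(\lambda)\Big]-\delta m-o(\Delta).
$$
\end{lemma}
\begin{proof}
\emph{Step 1: the distribution $Q$.}
Put $a_i\eq0$ for $i\notin R$. Build a random set $T\subseteq R$ by examining $i=1,\dots,w$ in turn and including $i$ with probability
$$
\beta_i\eq a_i\lambda_i(T)/r\le\bar\beta\eq A\lambda_+/r .
$$
This is well defined because $\lambda_i(T)$ depends only on $T\cap[i-1]$, and $\bar\beta\le1/2$ for large $M$. Using one uniform variable for each decision, we also obtain a set $T^+\supseteq T$ whose indicators $T_i^+$ are independent with mean $\bar\beta$. Given these sets, draw $G$ from $P$ conditioned on $T\subseteq G$. Let $Q$ be the law of $G$. Then
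\begin{equation}\label{eqDiv}
D(Q\|P)=\E\ln\frac1{\gamma(T)}-I(T;G)=\E\ln\frac1{\gamma(T)}-H(T)+H(T\mid G).
\end{equation}
Since $1/\gamma(T)=Z\pi(T)\alpha^{-|T|}$, we have $D(Q\|P)\le\ln Z+\bar\beta w\ln(1/\alpha)=O(\Delta\ln r)$. Put $g_i\eq Q\{i\in G\}$ and $g\eq\sum_{i\in R}g_i$. By~\eqref{eqGibbs} and calmness, $\delta g\le D(Q\|P)+m\ln r$. Thus
\begin{equation}\label{eqG}
g=O(\Delta\ln r),
\end{equation}
and~\eqref{eqYield} holds for every partition.

\emph{Step 2: the first two terms of~\eqref{eqDiv}.}
Apply the chain rule to $\pi(T)$ and to $H(T)$, and use $\ln(1-x)\le-x$. With $0\ln0=0$, we get
\begin{equation}\label{eqChain}
\E\ln\frac1{\gamma(T)}-H(T)\le\ln Z+\E\sum_{i\in W}\Big[\beta_i\ln\frac{\beta_i\pi_i}{\alpha}-(1-\beta_i)\pi_i-\beta_i+\beta_i^2\Big].
\end{equation}
We replace $\pi_i$ by $\hat\pi_i\eq b/(r\lambda_i)$. If $\pi_i<\hat\pi_i$, then $\lambda_i=\lambda_+$, and the replacement lowers the $i$th term by at most $\hat\pi_i\le\delta/r$. If $\pi_i>\hat\pi_i$, then $\lambda_i=\lambda_-$ and
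$$
\hat\pi_i=2A\lambda_-/r\ge2\beta_i\ge\beta_i/(1-\beta_i).
$$
The function $\beta_i\ln x-(1-\beta_i)x$ decreases for $x\ge\beta_i/(1-\beta_i)$, so in this case the replacement does not lower the term.

Now $\beta_i\hat\pi_i/\alpha=a_i$ and $\beta_i\hat\pi_i+\beta_i^2=O(r^{-2})$. Write $\Phi(\lambda)\eq\sum_{i\in R}a_i\lambda_i+\sum_{i\in W}b/\lambda_i$. The right-hand side of~\eqref{eqChain} is then at most
$$
\ln Z+\E\sum_{i\in T}\ln a_i-\frac1r\E\,\Phi(\lambda(T))+\delta m+o(m).
$$
We have $0\le\Phi=O(w)$, and $\Pr\{|T|>m\ln r\}=O(1/\ln r)$ by Markov's inequality. So $\E\,\Phi(\lambda(T))\ge\min_\cL\Phi-o(w)$, and
\begin{equation}\label{eqFirst}
\E\ln\frac1{\gamma(T)}-H(T)\le\E\sum_{i\in T}\ln a_i-\frac1r\min_{\lambda\in\cL}\Big[\sum_{i\in R}a_i\lambda_i-\rho(\lambda)\Big]+\delta m+o(m).
\end{equation}

\emph{Step 3: few elements of $T$ are predictable.}
Assign the elements of $R$ to the $M$ classes uniformly, independently of each other and of $(T,T^+,G)$. Let $B\eq\{i\in R:K_i>\kappa\}$. The event $i\in B$ is determined by $V_i\eq(J_i,G\cap J_i)$ and has probability at most $g_i/\kappa$. Apply~\eqref{eqGibbs} to the joint law of $(T_i^+,V_i)$, the product of its marginals, and $f=T_i^+\I\{i\in B\}$. This gives
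$$
\Pr\{i\in T\cap B\}\le I(T_i^+;V_i)+2\bar\beta g_i/\kappa .
$$
Let $J$ contain each element of $R$ with probability $1/M$, independently of everything else. The set $J_i$ is distributed as $J\cap[i-1]$, so $I(T_i^+;V_i)\le I(T_i^+;G\cap J\mid J)$. The variables $T_i^+$ are independent, and $h(x)\le x\ln r+2/r$. Therefore
$$
\sum_{i\in R}I(T_i^+;V_i)\le H(G\cap J\mid J)\le\frac1M\sum_{i\in R}h(g_i)\le\frac{g\ln r+2m}{M}.
$$
Since $\bar\beta/\kappa=O(M^{-2})$, we conclude from~\eqref{eqG} that
\begin{equation}\label{eqTB}
\E|T\cap B|=O(\Delta M^{-1}\ln^2r).
\end{equation}

\emph{Step 4: the last term of~\eqref{eqDiv}.}
Put $a_i'\eq a_i$ for $i\in R\setminus B$ and $a_i'\eq1/r$ for $i\in B$. Given $G$ and the partition, consider the distribution on the subsets of $G\cap R$ that includes each $i$ independently with odds $a_i'$. Entropy is at most cross-entropy, and the partition is independent of $(T,G)$. Hence
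\begin{align*}
H(T\mid G)&\le\E\sum_{i\in G\cap R}\ln(1+a_i')-\E\sum_{i\in T}\ln a_i'\\
&\le\E\sum_{i\in R}\theta_i\widetilde G_i-\E\sum_{i\in T}\ln a_i+\frac gr+\ln(Ar)\,\E|T\cap B| .
\end{align*}
The last two terms are $o(\Delta)$ by~\eqref{eqG} and~\eqref{eqTB}. Add this bound to~\eqref{eqFirst} and use~\eqref{eqDiv}. We obtain the required inequality on average over the partition, and so it holds for some partition.
\end{proof}

The next lemma shows that a batch delivers its expected yield for all load vectors simultaneously.

\begin{lemma}\label{lemBatch}
Fix a finite mixture of strategies for $R$ that satisfy~\eqref{eqYield}, and let $\bar y$ be its mean yield. For $j=1,\dots,n$, independently draw a strategy from the mixture and a set $G_j$ from its distribution $Q$. Then, for every $k$,
$$
\E\max_{\lambda\in\cL}\sum_{i\in R}f_k(\lambda_i)\big(n\bar y_i-\I\{i\in G_1\cup\dots\cup G_n\}\big)\le o(n\Delta).
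$$
\end{lemma}
\begin{proof}
Let $\widetilde K_{ji}$ and $\widetilde G_{ji}$ refer to the $j$th draw. By the Bonferroni inequality,
$$
n\bar y_i-\I\Big\{i\in\bigcup_jG_j\Big\}\le\Big(n\bar y_i-\sum_j\widetilde K_{ji}\Big)+\sum_j\big(\widetilde K_{ji}-\widetilde G_{ji}\big)+\sum_{j<l}\widetilde G_{ji}\widetilde G_{li}.
$$
We bound the contributions of the three terms separately.

The first term has mean zero and variance at most $n\kappa\bar y_i$. Since $w=rm$ and $r\kappa/n=1/M$, it contributes at most
$$
\Theta\sum_{i\in R}\sqrt{n\kappa\bar y_i}\le\Theta\sqrt{wn\kappa\,C\Delta\ln r}=O\big(n\Delta\sqrt{M^{-1}\ln r}\big).
$$
The third term contributes at most $\Theta n^2\sum_i\bar y_i^2\le\Theta n^2\kappa\,C\Delta\ln r=O(n\Delta M^{-1}\ln r)$.

For the second term, condition on the strategies drawn, and fix $\lambda\in\cL$ and a class number $\ell$. Put $x_i\eq f_k(\lambda_i)/M$ and
$$
\Gamma_\ell(\lambda)\eq\sum_{(j,i)}\big[(1-e^{-x_i})\widetilde K_{ji}-x_i\widetilde G_{ji}\big].
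$$
The sum is over the pairs for which $i$ lies in class $\ell$ of the $j$th partition. Reveal the indicators $\I\{i\in G_j\}$ for these pairs in lexicographic order. At each step $\widetilde K_{ji}$ is already known, and the conditional mean of $e^{-x_i\widetilde G_{ji}}$ equals $1-(1-e^{-x_i})\widetilde K_{ji}$. Hence $\E e^{\Gamma_\ell(\lambda)}\le1$, which implies $\E\max_\lambda\Gamma_\ell(\lambda)\le\ln|\cL|$.

Now sum over the $M$ classes and use $1-e^{-x}\ge x-x^2$. By~\eqref{eqSize}, the second term contributes at most
$$
M^2\ln|\cL|+\frac{\Theta^2}{M}\,n\sum_i\bar y_i=O(n\Delta M^{-1}\ln^2r).
$$
All three contributions are $o(n\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propLocal}]
Define the potential
$$
\Psi_k(R)\eq\max_{\lambda\in\cL}\Big[\sum_{i\in R}f_k(\lambda_i)+\frac kn\rho(\lambda)\Big].
$$
We claim that, for all calm $R$ and $0\le k\le n$,
\begin{equation}\label{eqInd}
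F_{j_0+kn}(R)\le j_0\ln Z+\Psi_k(R)+kn\,\omega,
\end{equation}
where $\omega=\delta m+o(\Delta)$ does not depend on $k$ or $R$. Since $\Psi_0(R)=\Theta|R|$, the case $k=0$ is Lemma~\ref{lemCrude}.

For the induction step, fix a calm $R$ and consider a zero-sum game. We choose a strategy satisfying~\eqref{eqYield}, the opponent chooses $\lambda\in\cL$, and we pay
$$
nD(Q\|P)+\sum_{i\in R}f_k(\lambda_i)(1-ny_i)+\frac kn\rho(\lambda).
$$
Suppose that the opponent draws $\lambda$ from a known distribution. We answer with the strategy of Lemma~\ref{lemOne} for $\theta_i\eq\E f_k(\lambda_i)$. Let $\lambda'\in\cL$ attain the minimum in that lemma. Up to an additive error $n(\delta m+o(\Delta))$, our expected payment is at most
$$
\sum_{i\in R}\Big(\theta_i-(e^{\theta_i}-1)\frac{\lambda_i'}n\Big)+\frac kn\E\rho(\lambda)+\frac1n\rho(\lambda').
$$
By Lemma~\ref{lemScalar}, this does not exceed
$$
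\frac k{k+1}\E\Big[\sum_{i\in R}f_{k+1}(\lambda_i)+\frac{k+1}n\rho(\lambda)\Big]
+\frac1{k+1}\Big[\sum_{i\in R}f_{k+1}(\lambda_i')+\frac{k+1}n\rho(\lambda')\Big]\le\Psi_{k+1}(R).
$$
The set $\cL$ is finite. By the minimax theorem, some finite mixture of our strategies pays at most $\Psi_{k+1}(R)+n(\delta m+o(\Delta))$ on average against every $\lambda\in\cL$.

Draw $G_1,\dots,G_n$ from this mixture as in Lemma~\ref{lemBatch}, and put $R'\eq R\setminus\bigcup_jG_j$. Let $\bar D$ be the mean of $D(Q\|P)$ over the mixture. Lemma~\ref{lemBatch} gives
$$
n\bar D+\E\Psi_k(R')\le\Psi_{k+1}(R)+n\omega .
$$
By~\eqref{eqRec},~\eqref{eqGibbs} and convexity of the divergence,
$$
F_{j_0+(k+1)n}(R)\le n\bar D+\E F_{j_0+kn}(R').
$$
The set $R'$ is calm, so the induction hypothesis applies to it. This proves~\eqref{eqInd}.

By~\eqref{eqB}, $f_n(\lambda_i)\le b/\lambda_i$, and hence $\Psi_n(R)\le r\ln Z$. Thus every calm set satisfies
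$$
F_{j_0+r}(R)\le F^*\eq(j_0+r)\ln Z+r\omega .
$$
It remains to treat the other sets. We show that, for all $R\subseteq W$ and $l\ge0$,
$$
F_{j_0+r+l}(R)\le F^*+\delta|R|+(\Theta w-lm\ln r)_+ .
$$
For $l=0$ this follows from Lemma~\ref{lemCrude}, and for calm $R$ it has just been proved. If $R$ is not calm, then $-\ln\E_Pe^{-\delta|R\setminus G|}\le\delta|R|-m\ln r$, and~\eqref{eqRec} carries the bound from $l$ to $l+1$.

Take $R=W$ and $l=\lceil\Theta r/\ln r\rceil$. For large $M$ we have $j_0+r+l\le(1+2\delta)r$. Since $r\omega=\delta w+o(w+r\ln Z)$, we also have $F^*+\delta w\le(1+2\delta)r\ln Z+3\delta w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thCover}}
\begin{proof}
By Proposition~\ref{propCount}, the left-hand side is always at most $(\ln2)N/s$, so it is enough to treat large $s$. Fix $\xi\in(0,1/8)$. Choose $\Lambda\ge1/\xi$ with $h(e^{-\xi\Lambda})\le\xi^2$, and put $\delta\eq\xi/\Lambda$. Let
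$$
U\eq\{i\in[N]:\Pr\{i\in X_0\}\ge\Lambda/s\}.
$$
We cover $X_0\cap U$ by the first $k\eq\lceil\xi s\rceil$ sets and $X_0\setminus U$ by the others. Given $X_0$, these two events are independent.

Each point of $U$ is missed by all of $X_1,\dots,X_k$ with probability at most $e^{-\xi\Lambda}<1/2$. By Proposition~\ref{propCount}, the first event contributes at most $\xi^2N/k\le\xi N/s$ to the expectation.

Let $r$ be the largest sixth power with $(1+2\delta)r\le s-k$. If $s$ is large in terms of $\xi$, then $r\ge(1-4\xi)s$ and $r\ge M_0^6$. For each $x$ in the support of $\mu$, apply Proposition~\ref{propLocal} to $W=x\setminus U$ and $G=X_s\cap W$. Here $\gamma(T)=\Pr\{T\subseteq X_0\}$ does not depend on $x$. Therefore
$$
\E\,Z(X_0)=\sum_{T\subseteq[N]\setminus U:\ \gamma(T)>0}\frac{\alpha^{|T|}}{\gamma(T)}\Pr\{T\subseteq X_0\}\le(1+\alpha)^N,
$$
and so $\E\ln Z(X_0)\le bN/r^2$. Moreover, $\E|X_0\setminus U|\le\Lambda N/s$. The expectation in the theorem is thus at most
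$$
\Big(\frac{1+2\xi}{1-4\xi}\,b+4\xi\Big)\frac Ns .
$$
Since $\xi$ is arbitrary, the first inequality follows. Jensen's inequality gives the second.

For sharpness we use the ensemble of~\cite{bloom,jas}. A \emph{standard column} is the set of tests hit by $d\eq\lfloor N\ln2/s\rfloor$ independent uniform throws into $[N]$. The union $Y$ of $k\le s$ independent standard columns has mean size $N(1-(1-1/N)^{kd})\le(N+1)/2$. McDiarmid's inequality bounds the probability of a deviation by $x$ in a given direction by $e^{-2x^2/N}$. Hence
\begin{equation}\label{eqConc}
\Pr\{|Y|>(1/2+\xi)N\}\le e^{-\xi^2N}\qquad\text{whenever }\xi N\ge2 .
\end{equation}
With $\xi=s^{-1/2}$, the law $\mu$ of a standard column satisfies
\begin{equation}\label{eqStd}
q_s(\mu)\le(1/2+\xi)^d+e^{-N/s}=e^{-(b+o(1))N/s}
\end{equation}
as $s\to\infty$ and $N/s\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thTest}}
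\begin{proof}
$(a)$ Fix a matrix, and let $\mu$ be the law of a uniformly chosen column. Let $v(\S)$ be the fraction of columns contained in $Y(\S)$. A sample of $s$ indices drawn with replacement can be coupled to lie inside a uniform $s$-subset $\S$. Thus Theorem~\ref{thCover} gives
\begin{equation}\label{eqV}
\E\,v(\S)\ge q_s(\mu)\ge e^{-(b+\eta_s)N/s}.
\end{equation}
Add $c$ uniformly chosen new elements to $\S$, obtaining a uniform $(s+c)$-subset $\S'$. Given $\S$, the probability that $Y(\S')=Y(\S)$ is
$$
\prod_{i=0}^{c-1}\frac{(tv(\S)-s-i)_+}{t-s-i}\ge\Big(v(\S)-\frac{s+c}t\Big)_+^c .
$$
When the responses coincide, any rule errs on one of the two sets. The claim follows from Jensen's inequality and~\eqref{eqV}.

$(b)$ The lower bound follows from $(a)$ as $t\to\infty$. For the upper bound put
$$
\xi\eq\sqrt{c/s},\qquad q\eq(1/2+\xi)^d=e^{-(b+o(1))N/s},\qquad L\eq\lfloor1/(4sq)\rfloor .
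$$
Under our assumptions, eventually $c\le s$, $\xi N\ge2$ and $L\ge1/(8sq)\ge1$. Draw $L$ independent standard columns. Give each of the $t$ elements an independent uniform label in $[L]$, and use the column with that label.

Call a set of labels \emph{admissible} if it has size at most $s$ and the union of its columns has size at most $(1/2+\xi)N$. Accept $H_0$ if and only if the response is contained in the union of the columns of some admissible set. This rule is monotone, so for every matrix the worst sizes of $\S$ are $s$ and $s+c$.

For $|\S|=s$, the mean error probability is at most $e^{-cN/s}$ by~\eqref{eqConc}.

Let $|\S|=s+c$, and let $s+c-l$ be the number of distinct labels in $\S$, which we call the true labels. The probability of at least $l$ repetitions is at most $(4s^2/L)^l\le(32s^3q)^l$. Suppose that $l<c$. Consider a set of at most $s$ labels that contains $j$ false labels and omits $k$ true ones, so that $k\ge c-l+j$. There are at most $L^j(2s)^k$ such sets. The omitted columns are independent of the columns of the set. So the probability that the set is admissible and covers the response is at most $q^k$. Since $2sqL\le1/2$, the probability of accepting $H_0$ is at most
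$$
\sum_{j\ge0}\ \sum_{k\ge c-l+j}L^j(2sq)^k\le4(2sq)^{c-l}.
$$
Summing over $l<c$ and adding the case $l\ge c$, we bound the mean error probability by $4(c+1)(32s^3q)^c\le(256s^3q)^c$.

Hence, for every $t$, some matrix has universal error probability at most $e^{-cN/s}+(256s^3q)^c$. This is $\exp(-(b+o(1))cN/s)$, because $\ln s=o(N/s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thFind}}
\begin{proof}
\emph{Converse.}
Generate $\S$ by adding a uniform new element to a uniform $(s-1)$-subset $\S_0$. Exactly $tv(\S_0)-(s-1)$ choices of the new element leave the response unchanged, and the decoder is right for at most one of them. By~\eqref{eqV},
$$
\e_{\rm find}(s,N,t)\ge e^{-(b+\eta_{s-1})N/(s-1)}-s/t .
$$
Since $\nu>\ln2$, for large fixed $s$ the second term is negligible as $N\to\infty$.

\emph{Construction.}
Fix $\xi\in(0,1/4)$ so small that $\zeta\eq e^{h(\xi)}(1/2+\xi)^{1-\xi}<1$. Put $u_0\eq8^{-1/\xi}$ and $\theta_0\eq u_0\ln2$. Choose $\xi'\in(0,\xi]$ with
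$$
\xi'\,(1+2\varphi(\theta_0))\le(1-\nu)\theta_0/2 .
$$
These constants do not depend on $s$. Take $t$ independent standard columns, and let the decoder output any $s$-subset consistent with the response. Below, $s$ is fixed and $N\to\infty$.

For $J\subseteq\S$ put $Y_J\eq Y(\S)\setminus Y(\S\setminus J)$. Consider two conditions on the defective columns:
\begin{itemize}
\item[(i)] $|Y(J)|/N$ is within $\xi'$ of $1-2^{-|J|/s}$ for all $J\subseteq\S$;
\item[(ii)] $|Y_J|\ge\xi|J|d$ for all $J\subseteq\S$.
\end{itemize}
By McDiarmid's inequality, (i) fails with probability at most $e^{-\xi'^2N}$ for large $N$. To study (ii), make the throws of $J$ last. If (i) holds and (ii) fails for $J$, then more than $(1-\xi)|J|d$ of these throws hit an occupied test at a moment when at most $(1/2+\xi)N$ tests are occupied. A union bound over the set of the other throws shows that this has probability at most $\zeta^{|J|d}$. Summing over nonempty $J$ gives at most $2^s\zeta^d$.

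Assume (i) and (ii). An error requires a set $J\subseteq\S$ of size $j\ge1$ and $j$ non-defective columns whose $jd$ throws stay inside $Y(\S)$ and hit all of $Y_J$. There are at most $2^st^j$ choices. Put $x\eq jd/N$. A Poisson variable with mean $jd$ equals $jd$ with probability at least $1/(e\sqrt N)$. Comparing with a Poisson number of throws, we see that each choice succeeds with probability at most
\begin{equation}\label{eqPois}
e\sqrt N\;e^{-x(N-|Y(\S)|)}\,(1-e^{-x})^{|Y_J|}.
\end{equation}

If $j\le u_0s$, then $1-e^{-x}\le u_0$, and by (ii) the bound~\eqref{eqPois} is at most $e\sqrt N\,8^{-jd}$. Since $3\ln2>2$ and $\nu<1$, these values of $j$ contribute at most $2^{-N/s+o(N)}$.

If $j>u_0s$, put $\theta\eq(j/s)\ln2\in(\theta_0,\ln2]$, so that $x=\theta+o(1)$. The function $\chi$ in~\eqref{eqChi} is concave, with $\chi(0+)=0$ and $\chi(\ln2)=2\ln2$. Hence $\chi(\theta)\ge2\theta$. By (i), minus the logarithm of~\eqref{eqPois}, divided by $N$, is at least
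$$
\theta\Big(\frac12-\xi'\Big)+\Big(\frac{e^\theta-1}2-2\xi'\Big)\varphi(\theta)-o(1)\ge\theta-\frac{(1-\nu)\theta_0}2-o(1).
$$
Since $t^j=e^{\nu\theta N+o(N)}$, these values of $j$ contribute at most $e^{-(1-\nu)\theta_0N/2+o(N)}$.

For large $s$, the dominant one of the four error terms is $2^s\zeta^d$. So $E_{\rm find}(s,\nu)\ge(\ln2/s)\log_2(1/\zeta)$. It remains to note that $\zeta\to1/2$ as $\xi\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{corTwo}}
\begin{proof}
The expected number of tests is $N+t\,\E v(\S)$. If $N\le s(\ln t-2\ln\ln t)/(b+\eta_s)$, then by~\eqref{eqV} the second term is at least $\ln^2t$. This gives the lower bound. For the upper bound, take independent standard columns. By~\eqref{eqStd}, with $N=s\ln t/(b-o(1))$ tests the second stage has expected size at most $s+1$ for large $t$.
\end{proof}

\section{Conclusion}\label{secFinal}
We have shown that, to first order in $1/s$, no distribution of columns has a better covering exponent than uniformly random throws, at any code length. This determines the leading term of the non-adaptive error exponent for testing $s$ against $s+c$ defectives when $c=o(s)$. It does the same for the search at rates $\nu/s$ with $\ln2<\nu<1$.

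Several questions remain. Our results are asymptotic in $s$ and do not give the exact exponent for any fixed $s\ge2$. When $c$ is proportional to $s$, Theorem~\ref{thTest}$(a)$ still applies, but we have no matching construction. Finally, Theorem~\ref{thCover} bounds the expected number of columns covered by a response, and not the typical number. It therefore does not determine the capacity of almost disjunctive codes, which lies between $(\ln2+o(1))/s$ and $1/s$ by~\cite{almost}.

\end{document}
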